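# Growing Critical with Saturating Neurons: Self-Organized Mean-Field Avalanches in Disordered Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networks of linear neurons, stationary states of homeostatic growth generate the avalanches of a nearly critical branching process. We prove that this can persist when neurons saturate and the wiring is local and disordered. We study discrete-time networks of $N$ neurons in dimension $d\ne4$, with symmetric couplings, of order $k$ partners per neuron and arbitrary bounded disorder, in the limit of slow growth and non-overlapping avalanches. Let $\chi$ be the ratio of target to spontaneous firing rate. Suppose that $\chi$ is raised gradually from near one while $\chi^2/N$ and $\chi^{\max(2-d/2,0)}/k$ stay small. Then a local rule leads from any initial state to a stable state whose size and duration tails approximate those of a Poisson branching process, with exponents $3/2$ and $2$. Above four dimensions, the scaling range can grow without bound with $N$ at fixed large $k$. In the plane it reaches sizes of order $k^2$, and this power of $k$ is optimal for an accurate branching description.

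*Introduction.—*The size and duration exponents of neuronal avalanches are often close to $3/2$ and $2$ [1]. Building on models of neurite outgrowth [2], Kalle Kossio *et al.* [3] traced these values to development. Suppose that couplings are symmetric, that spike effects add linearly, and that growth has raised every firing rate from the spontaneous value $f_0$ to a target $f_{\rm sat}$. Then each spike has a Poisson number of successors with mean $\sigma=1-f_0/f_{\rm sat}$, whatever the geometry. Convergence to this state was observed numerically. Linearity was named as one of the two causes of criticality, and simulations with refractory neurons showed deviations.

Without linearity the problem changes character. If a neuron can fire only once per time step, branches of an avalanche merge, and avalanches become clusters of directed percolation [4]. The critical coupling then depends on the geometry at all scales. Below four dimensions other exponents are expected, and frozen disorder is expected to create Griffiths phases [5]. The proofs of mean-field behavior in finite dimensions that we know of assume translation invariance and a coupling set by hand [6–8].

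Here we show that homeostasis can replace both of these assumptions in symmetric networks with many partners per neuron. By time reversal, a neuron's firing rate measures the mean size of the avalanches that it starts, with all losses from saturation included. Equal rates therefore provide an approximate conservation law. We use it to control the spread of activity, to derive the avalanche laws, and to prove that slow growth is stable, as long as one explicit parameter is small.

*Neuron model.—*Time is discrete, and the couplings satisfy $W_{ij}=W_{ji}\ge0$. Given the set $\xi_t$ of neurons firing at step $t$, the neurons fire independently at the next step, with

$$P(j\in\xi_{t+1}\mid\xi_t)=1-\exp\Big(-\sum_{i\in\xi_t}W_{ij}\Big).\tag{1}$$

These are Poisson neurons limited to one spike per step. An avalanche with seed $i$ starts from $\xi_0=\{i\}$. Its size is $S=\sum_t|\xi_t|$ and its duration is $T=\max\{t:\xi_t\ne\emptyset\}$. Both have finite moments because $N$ is finite.

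Equivalently, the bond from $(i,t)$ to $(j,t+1)$ is open with probability $p_{ij}=1-e^{-W_{ij}}$, independently of all others. The avalanche consists of the sites reached from $(i,0)$ by open paths. Let

$$\tau_t(i,j)=P_i(j\in\xi_t),\qquad m_t(i)=\sum_j\tau_t(i,j),\qquad G=\sum_{t\ge0}\tau_t .$$

Time reversal shows that these matrices are symmetric. Products such as $\tau_s\tau_t$ are matrix products, and inequalities between matrices are entrywise.

Each neuron seeds avalanches at rate $f_0$, and we work in the limit where avalanches do not overlap. The firing rates are then

$$f_j=f_0\sum_iG_{ij}=f_0\bar S_j,\qquad \bar S_j=E_jS.\tag{2}$$

We use two standard inequalities [9]. Increasing functions of independent variables are positively correlated (Harris). The probability that several connections occur along bond-disjoint paths is at most the product of their probabilities (BK). Splitting two paths at their last common site gives the tree bound [10]

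$$P_i(j,l\in\xi_t)\le\sum_{n=0}^t\sum_z\tau_{t-n}(i,z)\,\tau_n(z,j)\,\tau_n(z,l).\tag{3}$$

*Network growth.—*Neuron $i$ regulates the density $e^{R_i}$ of its arbor, and $A_{ij}$ is the fixed overlap of two arbors:

$$W_{ij}=A_{ij}e^{R_i+R_j},\qquad \dot R_i=K\,(1-f_i/f_{\rm sat}),\qquad K>0.\tag{4}$$

The second equation is the growth rule of Ref. [3], averaged over spikes as is appropriate for slow growth. Put $\chi=f_{\rm sat}/f_0>1$ and $\sigma=1-1/\chi$. In view of Eq. (2), we call a network *stationary* if $\bar S_i=\chi$ for all $i$.

An *anatomy* with parameters $(d,\Lambda,k)$ is the following structure.

- The neurons are divided into columns containing between $k$ and $\Lambda k$ neurons each.
- The columns are the vertices of a cube in $\mathbb Z^d$. Alternatively, they form a graph with degrees at most $\Lambda$ and Laplacian gap at least $1/\Lambda$, in which case we write $d=\infty$.
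- The overlaps satisfy $A_{ij}=A_{ji}\in[0,1]$ and $A_{ii}=0$. They are at least $1/\Lambda$ for distinct neurons in equal or adjacent columns, and they vanish beyond column distance $\Lambda$.

The column sizes and overlaps are otherwise arbitrary. The small parameter is

$$\gamma(\chi)=\frac{\chi^{\max(2-d/2,\,0)}}{k}+\frac{\chi^2}{N}.\tag{5}$$

We compare avalanches with the branching process with Poisson($\sigma$) offspring. Its size has the Borel law $P_{\rm B}(s)=(s\sigma)^{s-1}e^{-s\sigma}/s!$. Its survival probabilities obey $q_0=1$ and $q_{t+1}=1-e^{-\sigma q_t}$. A network *obeys the branching laws with accuracy $\delta$ and range $M$* if, for every seed $i$,

$$\frac{P_i(S>s)}{P_{\rm B}(S>s)},\qquad\frac{P_i(T\ge t)}{q_t},\qquad\frac{m_t(i)}{\sigma^t}\quad\in[1-\delta,1+\delta]\tag{6}$$

for all $s\le M\chi^2$ and $t\le M\chi$. For $\delta\le1/2$, the tails are then of order $s^{-1/2}$ and $t^{-1}$ up to the cutoffs $\chi^2$ and $\chi$. This is the sense in which the exponents are $3/2$ and $2$.

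**Theorem 1.** *Given $d\neq4$, $\Lambda$, $\delta>0$ and $M\ge1$, there is $\gamma_0>0$ such that the following holds for every anatomy and every $\chi_*\ge3/2$ with $\gamma(\chi_*)\le\gamma_0$.*

*(i) Equation (4) has a smooth curve $R(\chi)$, $1<\chi\le\chi_*$, of locally exponentially stable stationary states.*

*(ii) There is a finite increasing sequence of values of $\chi$, ending at $\chi_*$, with the following property. From any initial condition, if each value is held long enough and the last is kept, the solution converges to $R(\chi_*)$.*

*(iii) For $3/2\le\chi\le\chi_*$, the state $R(\chi)$ obeys the branching laws with accuracy $\delta$ and range $M$.*

The steps in (ii) may depend on the network, and the waiting times also on the initial condition. A falling spontaneous rate at constant network rate has been observed in the developing retina [3,11]. The proof of Theorem 1 is completed in the Supplemental Material. Throughout, $c$ and $C$ are positive constants that depend at most on $d$ and $\Lambda$, and further dependencies are shown as subscripts.

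*Stationary state dynamics.—*We measure the merging of branches by

$$a_t=\max_{i,j}\tau_t(i,j),\qquad\Delta_s=\sum_{n\ge1}\min(n,s)\,a_n,\qquad\Delta=\sum_{n\ge1}n\,a_n .$$

If $\Delta$ is small, activity propagates almost linearly between every pair of neurons.

**Lemma 1.** *Every network satisfies $\tau_{s+t}\le\tau_s\tau_t$. If $\Delta\le1/10$, then also*

$$\tau_s\tau_t\le(1+10\Delta_s)\,\tau_{s+t}\le2\tau_{s+t}.\tag{7}$$

*Proof.* We may assume $s,t\ge1$. Let $X$ count the sites at time $s$ that lie on an open path from $(i,0)$ to $(j,s+t)$. Then $EX=(\tau_s\tau_t)(i,j)$ and $P(X>0)=\tau_{s+t}(i,j)$, which gives the first claim.

We prove Eq. (7) by induction on $s+t$. Applying Eq. (3) on both sides of time $s$ gives

$$EX(X-1)\le\sum_{n=1}^{s}\sum_{n'=1}^{t}\sum_{z,z'}\tau_{s-n}(i,z)\,\big[(\tau_n\tau_{n'})(z,z')\big]^2\,\tau_{t-n'}(z',j).$$

The term $(n,n')=(s,t)$ equals $(EX)^2$. In every other term, the induction hypothesis bounds one factor of the square by $2a_{n+n'}$ and the remaining product by $4EX$. Hence $EX^2\le EX\,(1+8\Delta_s+EX)$.

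Since $P(X>0)\le a_{s+t}\le\Delta_s$, the Cauchy–Schwarz inequality yields

$$EX\le(1+8\Delta_s)P(X>0)+\Delta_s\,EX .$$

This implies Eq. (7). ∎

Now let the network be stationary, and put $r_s=\sum_{t\ge s}m_t$, so that $r_0=\chi$. Summing Lemma 1 over $t$ and over the final neuron gives

$$r_s\le\chi\,m_s\le(1+10\Delta_s)\,r_s .$$

The first inequality needs no assumption on $\Delta$. It gives $r_{s+1}=r_s-m_s\le\sigma r_s$, and therefore

$$P_i(T\ge t)\le m_t(i)\le\chi\sigma^t\tag{8}$$

on every stationary network. Equal rates thus exclude the slow Griffiths tails of the duration. If $\Delta\le1/10$, the two inequalities and $r_t=\chi-\sum_{s<t}m_s$ give

$$1-2t/\chi\le m_t\le(1+10\Delta_t)\,\sigma^t,\qquad \sigma\le m_1\le2\sigma .\tag{9}$$

For $t\ll\chi$, the matrices $\tau_t$ are therefore almost doubly stochastic and almost form a semigroup. This makes Nash's method for diffusion in rough media [12] applicable. It shows that activity spreads out, which in turn makes $\Delta$ small. Continuity of development closes this circle of estimates (Sec. I), and small $\Delta$ implies the branching laws (Sec. II).

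This part of the argument does not depend on the growth rule. Write ${\rm Var}(v)=\min_{z\in\mathbb R}\sum_i(v_i-z)^2$. We need only $W_{ij}\le\Lambda/k$ and the Nash inequality

$${\rm Var}(v)\le\Lambda n\sum_{i,j}(W^2)_{ij}(v_i-v_j)^2+\frac{\Lambda}{k\,n^{d/2}}\|v\|_1^2\qquad(v\in\mathbb R^N,\ n\ge1).\tag{10}$$

It expresses that the wiring is at least $d$-dimensional.

**Theorem 2.** *Given $d\in\{1,2,3,5\}$, $\Lambda$, $\delta$ and $M$, there is $\gamma_0>0$ with the following property. Let $W(\chi)$, $3/2\le\chi\le\chi_*$, be a continuous family of symmetric stationary networks that satisfy $W_{ij}\le\Lambda/k$ and Eq. (10). If $\gamma(\chi_*)\le\gamma_0$, then all of them obey the branching laws with accuracy $\delta$ and range $M$.*

Higher dimensions are included, because they satisfy Eq. (10) with $d=5$.

*Limits of the scaling range.—*For $d\le3$, Theorem 1 allows $\chi$ up to order $\min(k^{2/(4-d)},\sqrt N)$. In large networks this corresponds to avalanche sizes $k^{4/3}$, $k^2$ and $k^4$ for $d=1,2,3$. As $\delta\to0$, these powers cannot be improved by any choice of symmetric finite-range couplings.

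**Theorem 3.** *Let a symmetric network have at most $\Lambda k$ neurons at each site of $\mathbb Z^d$ and no couplings beyond distance $\Lambda$. Suppose that it obeys the branching laws for some $\chi\ge2$, with accuracy $\delta\le1/2$ and range $1$. Then $\chi^2\le CN$ and $\chi^{2-d/2-d\delta}\le Ck$.*

*Proof.* We combine a hyperscaling argument [13] with the diffusive bound for reversible chains [14]. Let

$$\mathcal E_t(v)=\tfrac12\sum_{i,j}\tau_t(i,j)(v_i-v_j)^2,\qquad \Pi_t(i,j)=\tau_t(i,j)/m_t(i).\tag{11}$$

The Markov kernel $\Pi_t$ is reversible with respect to $m_t$. For $t\le\chi$ we have $\tau_{2t}(i,j)\le(1+\delta)\,m_t(i)\,\Pi_t^2(i,j)$. Applying $1-x^2\le2(1-x)$ to the spectrum of $\Pi_t$ gives $\mathcal E_{2t}\le2(1+\delta)\mathcal E_t$.

Let $t$ be the power of two in $(\chi/2,\chi]$. For each spatial coordinate $v$ we obtain $\mathcal E_t(v)\le CNt^{1+2\delta}$. Since $\sum_{i,j}\tau_t(i,j)\ge N/8$, the pairs within distance $Ct^{1/2+\delta}$ contribute at least $N/16$ to this sum.

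A connection over time $t$ requires forward survival over the first half and backward survival over the second. Hence $\tau_t(i,j)\le(2q_{t/2})^2\le C/t^2$, by Eq. (S6) below. Counting the pairs gives $t^2\le C\min(N,\,kt^{d/2+d\delta})$. ∎

*Discussion and conclusion.—*Linear summation is not needed for a network to grow critical. Under the assumptions of Theorem 1, neurons that sense only their own rates compensate for both the frozen disorder and the losses from saturation. Above four dimensions and on expanders, a fixed large $k$ suffices for arbitrarily long scaling ranges. In the plane, mean-field exponents extend to sizes of the order of the squared number of partners, which may help to explain their appearance in flat cultures. The refractory simulations of Ref. [3] with its standard parameters have $\chi^2/N=400$. Their neuron model differs from ours, but Theorem 3 suggests that small network size is enough to explain the deviations seen there.

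Earlier analytical treatments of heterogeneous or homeostatic branching networks use tree-like or mean-field approximations [15,16]. Criteria of Ginzburg type, such as Eq. (5), are familiar from field theory and have recently been applied to hierarchical neural networks [17]. For homogeneous spread-out lattices with $d>4$, the lace expansion gives sharper asymptotics than ours [6,7]. Lemma 1 is related to the reversed Simon–Lieb inequality of Duminil-Copin and Panis [8], and the continuity argument follows Slade [18]. To our knowledge, the treatment of arbitrary bounded disorder and the stability of the self-organized nonlinear state are new.

Several questions remain open. We have not treated longer refractory periods, overlapping avalanches, growth fluctuations, or the logarithmic window expected for $d=4$. We do not exclude further stationary states away from the curve $R(\chi)$. Growth of disk radii is covered only conditionally, through Theorem 2.

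## Supplemental Material

### I. Spreading of activity

Let $d\in\{1,2,3,5\}$. Put $\nu=d/2$ for $d\le3$ and $\nu=9/4$ for $d=5$, and define

$$h_t=k^{-1}t^{-\nu}+N^{-1},\qquad B=\sup_{t\ge1}\ a_t\,e^{t/(2\chi)}/h_t .$$

By Eq. (8), the terms of this supremum tend to zero, uniformly over stationary networks with fixed $N$ and bounded $\chi$. So $B$ is finite and continuous on the set of stationary networks. Summation, using $\min(n,s)\le n^{3/4}s^{1/4}$ for the second bound, gives

$$\Delta\le CB\gamma,\qquad\text{and}\qquad\Delta_s\le CB\gamma\,(s/\chi)^{1/4}\quad\text{if }d\le3.\tag{S1}$$

**Lemma 2.** *There are $c_0,C_0>0$, depending only on $d$ and $\Lambda$, with the following property. Consider a stationary network with $W_{ij}\le\Lambda/k$ that has $\chi\le3/2$ or satisfies Eq. (10). If $B\gamma\le c_0$, then $B\le C_0$.*

*Proof.* If $\chi\le3/2$, then $m_1\le1/2$. Thus $a_t\le2^{1-t}\Lambda/k$, and $B\le C$.

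In the other case let $\kappa$ be a small constant, fixed below, and choose $c_0\le1$ so that $\Delta\le\kappa$. Consider powers of two $t\le\kappa\chi$, and put $\eta_t=\Delta_t+t/\chi\le2\kappa$.

Let $\Pi=\Pi_t$ be as in Eq. (11). By Eq. (9), its reversible measure satisfies $m_t=1+O(\eta_t)$. By Lemma 1, $m_t\Pi^2$ and $m_t\Pi^4$ equal $\tau_{2t}$ and $\tau_{4t}$ up to entrywise factors $1+O(\eta_t)$. Define

$$V_j=\min_z\sum_im_t(i)\big[(\Pi^jv)_i-z\big]^2 .$$

The kernel $\Pi$ preserves the weighted mean and contracts the weighted $\ell^1$ and $\ell^2$ norms. Up to factors $1+O(\eta_t)$ we therefore have

$${\rm Var}(v)\simeq V_0,\qquad\mathcal E_{2t}(v)\simeq V_0-V_1,\qquad\mathcal E_{4t}(v)\simeq V_0-V_2 .$$

Say that $\mathcal N_t(n,h)$ holds if ${\rm Var}(v)\le n\,\mathcal E_{2t}(v)+h\|v\|_1^2$ for all $v$. Applying it to $v$ and to $\Pi v$ gives

$$V_j\le e^{C\eta_t}\big[n(V_j-V_{j+1})+h\|v\|_1^2\big],\qquad j=0,1.\tag{S2}$$

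We add these inequalities and use $2V_0\le V_0+V_1+(V_0-V_2)$. This yields

$$\mathcal N_t(n,h)\ \Longrightarrow\ \mathcal N_{2t}\Big(e^{C\eta_t}\,\frac{n+1}2,\ e^{C\eta_t}h\Big).$$

Since $p_{ij}\le\Delta\le1/10$, we have $W\le2\tau_1$ and hence $W^2\le8\tau_2$. Equation (10) thus gives $\mathcal N_1(Cn,\,Ck^{-1}n^{-d/2})$ for every $n\ge1$. Iterating, we obtain

$$\mathcal N_t\big(C\omega_tn/t+1+C\kappa,\ \ C\omega_tk^{-1}n^{-d/2}\big),\qquad\omega_t=\exp\Big(C\sum_{s<t}\eta_s\Big),$$

where $s$ runs over powers of two. For $d\le3$, Eq. (S1) gives $\omega_t\le C$. For $d=5$, we have $\omega_t\le t^{C\kappa}\le t^{1/14}$ if $\kappa$ is small. In both cases $\omega_t^{1+d/2}t^{-d/2}\le Ct^{-\nu}$.

Choose $n=\kappa t/\omega_t$. If $n\ge1$, then $\mathcal N_t(1+C\kappa,\,C_\kappa k^{-1}t^{-\nu})$ holds. Equation (S2) with $j=0$ then gives $V_1\le C\kappa V_0+C_\kappa k^{-1}t^{-\nu}\|v\|_1^2$. The weighted mean of $v$ contributes at most $C\|v\|_1^2/N$ to the squared norm, so

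$$\|\tau_tv\|_2^2\le C\kappa\|v\|_2^2+C_\kappa h_t\|v\|_1^2.\tag{S3}$$

If $n<1$, then $t\le C_\kappa$, and Eq. (S3) follows from $a_t\le2\Lambda/k$ and $m_t\le2$. We now fix $\kappa$ so that, in addition, $C\kappa\le1/10$ in Eq. (S3).

Let $x_t=\max_i\sum_j\tau_t(i,j)^2$. Applying Eq. (S3) to a column of $\tau_t$ gives $x_{2t}\le x_t/10+Ch_t$. We also have $x_1\le C/k$ and $h_{2t}\ge h_t/5$. By induction, $x_s\le Ch_s$ for all powers of two $s\le\max(1,\kappa\chi)$.

For arbitrary $t\ge2$, take the largest such $s$ with $2s\le t$. Then $c\min(t,\chi)\le s\le\chi$. From $\tau_t\le\tau_s^2\tau_{t-2s}$ and Eq. (9),

$$a_t\le2x_s\sigma^{t-2s}\le Ch_te^{-t/(2\chi)}.$$

For $t=1$, the last bound follows from $a_1\le\Lambda/k$. ∎

*Proof of Theorem 2.* Let $2C_0\gamma_0\le c_0$. At $\chi=3/2$ we have $B\le C_0$, by the first step of the preceding proof. Along the family, $B$ is continuous and cannot take values in $(C_0,2C_0]$. Hence $B\le C_0$ and $\Delta\le C\gamma_0$ throughout. The claim now follows from Lemma 3. ∎

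### II. Avalanche sizes and durations

**Lemma 3.** *Given $\delta$ and $M$, there is $\Delta_*>0$ such that every symmetric stationary network with $\chi\ge3/2$ and $\Delta\le\Delta_*$ obeys the branching laws with accuracy $\delta$ and range $M$.*

*Proof.* Write $\epsilon=1/\chi$, and let $\mathcal C_j$ be the set of space-time sites reached from $(j,0)$. For a set $\xi$ of neurons define

$$Y(\xi)=\epsilon\,E\Big|\bigcup_{j\in\xi}\mathcal C_j\Big|,\qquad Z(\xi)=|\xi|-Y(\xi),\qquad g(j,l)=\epsilon\,E|\mathcal C_j\cap\mathcal C_l| .$$

The quantity $Y$ is an effective number of active neurons. Stationarity gives $Y(\{j\})=1$, and the Markov property gives the exact identity

$$E_\xi Y(\xi_1)=Y(\xi)-\epsilon|\xi|=\sigma Y(\xi)-\epsilon Z(\xi).$$

Put $w_j=\sum_{i\in\xi}W_{ij}$ and $Q(\xi)=\sum_{j,l}w_jw_l\,g(j,l)$.

*Size of the corrections.* Splitting two paths at their first common site gives $g\le\sum_{n\ge0}\tau_n\tau_n$. With $W\le2\tau_1$ and Lemma 1, this yields $WgW\le32\sum_{n\ge1}\tau_{2n}$. Equations (3), (7) and (9) then give

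$$E_iQ(\xi_t)\le C\sum_{n\ge1}\sum_{s\ge0}a_{2n+2s}\le C\Delta .$$

Moreover, $0\le Z(\xi)\le\sum_{j\ne l\in\xi}g(j,l)$. Hence $E_iZ(\xi_{t+1})\le E_iQ(\xi_t)\le C\Delta$, while $Z(\xi_0)=0$.

*One time step.* For $\lambda\ge0$ and $u=1-e^{-\lambda}$, we claim that

$$0\le e^{-u[Y(\xi)-\epsilon|\xi|]}-E_\xi e^{-\lambda Y(\xi_1)}\le2\lambda^2Q(\xi).\tag{S4}$$

For $r\in[0,1]$, let $n_j$ be independent Poisson variables with means $rw_j$. Evaluate $Y$ on the set $\{j:n_j>0\}$, which has the law of $\xi_1$ at $r=1$. Let $y_j\in[0,1]$ be the increase of $Y$ when $j$ is added to this set. Then $y_j$ equals $1$ on the empty set, is decreasing in the counts, and falls by at most $g(j,l)$ when $n_l$ rises by one.

Put $\varphi(r)=Ee^{-\lambda Y}$ and $\psi(r)=EY$. Differentiating the Poisson weights gives

$$-\varphi'-u\psi'\varphi=\sum_jw_j\Big\{E\big[e^{-\lambda Y}(1-e^{-\lambda y_j}-uy_j)\big]+u\,{\rm Cov}(e^{-\lambda Y},y_j)\Big\}.$$

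The first term in braces lies between $0$ and $\frac12\lambda^2E(1-y_j)\le\frac12\lambda^2\sum_lw_lg(j,l)$.

The covariance is nonnegative by the Harris inequality. To bound it from above, as in Ref. [19], note that $e^{-\lambda Y}+\lambda\sum_ln_l$ and $y_j+\sum_lg(j,l)n_l$ are increasing. Two further applications of the Harris inequality give

$${\rm Cov}(e^{-\lambda Y},y_j)\le\lambda\,{\rm Cov}\Big(\sum_ln_l,\ \sum_lg(j,l)n_l\Big)\le\lambda\sum_lw_lg(j,l).$$

Thus $0\le-\varphi'-u\psi'\varphi\le2\lambda^2Q$. Since $\psi$ is increasing, integrating $(e^{u\psi}\varphi)'$ over $[0,1]$ proves Eq. (S4).

*Durations.* Let $F(x)=1-e^{-\sigma x}$, with iterates $F^t$, so that $q_t=F^t(1)$. Set $\lambda_0=\lambda$ and $\lambda_{s+1}=\sigma(1-e^{-\lambda_s})$. By Eq. (S4), replacing $E_ie^{-\lambda_sY(\xi_{n+1})}$ with $E_ie^{-\lambda_{s+1}Y(\xi_n)}$ costs at most $C\Delta(\lambda_s^2+\epsilon\lambda_s)$. For $s\ge1$ we have $\lambda_s\le1$, and this cost is at most $C\Delta(\lambda_s-\lambda_{s+1})$. Replacing $|\xi_t|$ with $Y(\xi_t)$ costs at most $C\Delta\lambda$. Summing these errors gives

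$$\big|E_i[1-e^{-\lambda|\xi_t|}]-F^t(1-e^{-\lambda})\big|\le C\Delta\,\lambda(1+\lambda).\tag{S5}$$

The function $1/F(x)-1/(\sigma x)$ is increasing and takes values in $[1/2,1]$. Consequently, for $0<x\le1$,

$$\frac t2\le\frac1{q_t}\le(t+1)\sigma^{-t},\qquad\frac1{F^t(x)}\le\frac1{q_t}+\sigma^{-t}\Big(\frac1x-1\Big).\tag{S6}$$

For $1\le t\le M\chi$ we have $\sigma^{-t}\le e^{2M}$. Taking $\lambda=L/t$ with $L\ge1$ in Eq. (S5) therefore gives

$$P_i(T\ge t)\ge(1-C_M/L-C_M\Delta L^2)\,q_t .$$

Choosing $L$ large and then $\Delta$ small proves the lower bound.

For the upper bound, let $\theta_t=\max_iP_i(T\ge t)$. By Eq. (9) and $p_{ij}\le\Delta$, the row sums of $W$ are at most $(1+C\Delta)\sigma$. So $\theta_1\le(1+C\Delta)q_1\le3/4$. By the Harris inequality, activity started from $\xi$ is extinct after $t$ steps with probability at least $(1-\theta_t)^{|\xi|}$. Equation (S5) then yields

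$$\theta_{s+t}\le F^s(\theta_t)+C\Delta\theta_t\qquad(t\ge1).$$

The iterates of $F$ are concave, and $xF'(x)/F(x)\le e^{-\sigma x/2}$. For $\alpha\ge0$ it follows that

$$F^s\big((1+\alpha)q_t\big)\le\big(1+\alpha\,e^{-\sigma sq_{s+t}/2}\big)\,q_{s+t}.$$

For $2\le n\le M\chi$, take $s=\lfloor n/2\rfloor$ and $t=n-s$. By Eq. (S6), the exponential is at most $1-c_M$, and $q_t\le C_Mq_n$. For $\alpha\le1$, the bound $\theta_t\le(1+\alpha)q_t$ thus implies

$$\theta_n\le\big[1+(1-c_M)\alpha+C_M\Delta\big]q_n .$$

Induction, with $\alpha$ a sufficiently large multiple of $\Delta$, proves $\theta_n\le(1+C_M\Delta)q_n$.

*Sizes.* For $0<\beta\le1$, let $e^{-\lambda}$ be the Laplace transform of the Borel law at $\beta$. It satisfies $\lambda=\beta+\sigma u$ with $u=1-e^{-\lambda}$. Define

$$H_t=\exp\Big(-\beta\sum_{s<t}|\xi_s|-\lambda Y(\xi_t)\Big).$$

We have $\beta|\xi|+u(Y-\epsilon|\xi|)=\lambda Y+(\lambda-u)Z$. Equation (S4) therefore gives $0\le E_iH_t-E_iH_{t+1}\le C\Delta\lambda^2$. Since $H_0=e^{-\lambda}$, and $H_t=e^{-\beta S}$ after extinction, every $t$ satisfies

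$$0\le e^{-\lambda}-E_ie^{-\beta S}\le C\Delta\lambda^2t+\theta_t .$$

Take $t=\lceil L/(\lambda+\epsilon)\rceil$ and use the duration bound with range $L+1$. For small $\Delta$, the right side is at most $C(\Delta L+1/L)(\lambda+\epsilon)$. As $L$ is arbitrary,

$$e^{-\lambda}-E_ie^{-\beta S}=o(\lambda+\epsilon)\qquad(\Delta\to0),\tag{S7}$$

uniformly in the network, the seed and $\beta\le1$.

Suppose that the size estimate in Eq. (6) fails along a sequence of networks, seeds and integers $s\le M\chi^2$ with $\Delta\to0$. We pass to a subsequence in one of two cases.

If $s$ is constant and $\sigma$ converges, Eq. (S7) gives convergence in law to a Borel variable. Its tail is positive, so the ratio in Eq. (6) tends to one.

Otherwise $s\to\infty$ and $\epsilon\sqrt s\to\rho<\infty$. Setting $\beta=b/s$ gives, both for the network and for the Borel law,

$$\sqrt s\,E[1-e^{-bS/s}]\ \to\ \sqrt{\rho^2+2b}-\rho=\int_0^\infty(1-e^{-by})\frac{e^{-\rho^2y/2}}{\sqrt{2\pi y^3}}\,dy\qquad(b>0).$$

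The left side is $b$ times the Laplace transform of the monotone function $y\mapsto\sqrt s\,P(S>ys)$. Convergence of Laplace transforms implies convergence of the associated measures [20], and hence of monotone densities at continuity points of the limit. For both laws, $\sqrt s\,P(S>s)$ therefore tends to $\int_1^\infty(2\pi y^3)^{-1/2}e^{-\rho^2y/2}dy>0$. The ratio again tends to one, which is a contradiction.

*Mean activity.* The upper bound is Eq. (9). For the lower bound, $r_{t+1}\ge[1-(1+10\Delta)/\chi]\,r_t$ gives $m_t\ge r_t/\chi\ge(1-30M\Delta)\sigma^t$ for $t\le M\chi$. ∎

### III. Linear response of the firing rates

Near criticality $G$ has a large norm, so entrywise estimates do not decide stability. We need to control $G^{-1}$. Primes denote derivatives along a perturbation of the nonzero $p_{ij}$. The matrix $|p'|$ has entries $|p'_{ij}|$, and $\mathbf 1$ is the vector of ones.

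**Lemma 4.** *If $\Delta$ is below an absolute constant, then $G$ is positive definite. If the network is also stationary, then*

$$\big\|\chi^{-1}G^{-1}\bar S'-p'\mathbf 1\big\|_2\le C\Delta\,\big\||p'|\mathbf 1\big\|_2.\tag{S8}$$

*Proof.* We invert the connectivity relation in each bond configuration by its Möbius function. We represent this function by chains of the kind introduced by Anick [21]. The result is a form of the lace expansion [6].

*Inversion.* Order the paths with given endpoints lexicographically. Call an open path *first* if it is the least open path between its endpoints. Subpaths of first paths are first, and we count empty paths as first.

A *chain of order $n\ge0$* from a site $x=x_0$ is a concatenation $u_1\cdots u_n$ of nonempty first paths, with $u_l$ ending at $x_l$, such that:

- $u_1$ is a single bond;
- for $l\ge2$, the path $u_{l-1}u_l$ is not first, but becomes first when its last bond is deleted.

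A chain is determined by its sites $x_l$. Let $\mu(x,z)$ be the sum of $(-1)^n$ over all chains from $x$ to $z$. It depends only on the bonds between the times of $x$ and $z$.

Consider pairs consisting of a chain from $x$ and a first path $w$ from its end to $y$. Suppose that $n\ge1$ and $u_nw$ is not first, or that $n=0$ and $w$ is nonempty. Then a unique initial piece of $w$ extends the chain. Moving this piece from $w$ to the chain is a bijection onto the pairs of positive order whose last chain piece and final path together form a first path. Only the empty pair is unmatched. For any function $\Psi(z,y)$ that vanishes unless $z$ is connected to $y$, we conclude that

$$\sum_z\mu(x,z)\Psi(z,y)=\delta_{xy}\Psi(x,x)+\sum_{n\ge1}(-1)^{n-1}\sum_{\substack{u_1,\dots,u_n,w\\ u_nw\ \text{first}}}\big[\Psi(x_{n-1},y)-\Psi(x_n,y)\big].\tag{S9}$$

*Bypasses.* Let $x=(i,0)$ and $t_0=0$. Consider an open path from $x$, the backbone, through sites $x_1,\dots,x_{m+1}$ at times $1=t_1<\dots<t_{m+1}$. We say that it has $m$ bypasses if, for each $l=2,\dots,m+1$, an open path $e_l$ leaves it at a time in $[t_{l-2},t_{l-1})$ and first returns to it at $x_l$.

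A chain of order $m+1$ has $m$ bypasses. To see this, compare $u_{l-1}u_l$ with the first path between its endpoints. They separate before $x_{l-1}$, because $u_l$ is first. They do not meet again before $x_l$, because all proper initial pieces of $u_{l-1}u_l$ are first.

Only consecutive bypasses can share bonds. For $l=3,4,\dots$ in turn, if $e_l$ meets $e_{l-1}$, we discard the part of $e_l$ before their last common site. The backbone and the bypasses are then bond-disjoint. Each $e_l$ starts on the backbone or on $e_{l-1}$, still at a time in $[t_{l-2},t_{l-1})$. Let $n_l$ be its length.

Fix the times of all junctions, apply the BK inequality, and sum over the junction positions, removing the bypasses from last to first. Each bypass has at most one interior junction, so by Lemma 1 it contributes at most $2a_{n_l}$. Each junction on the backbone is then removed at the cost of a factor $2$. The result is at most $C^m\prod_la_{n_l}$ times the weight of the backbone. If the backbone ends at $(z,t)$, this weight is $\tau_t(i,z)$. If it must also use a marked bond from $(j,r)$ to $(j',r+1)$, the weight is $\tau_r(i,j)\,p_{jj'}\,\tau_{t-r-1}(j',z)$.

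It remains to sum over times. The bypass $e_2$ starts at time $0$. Given the lengths and the earlier times, the start of $e_l$ has at most $\min(n_{l-1},n_l)$ possible times. A marked time $r<t_{m+1}$ has at most $\sum_ln_l$ possible values. Finally,

$$\sum_{n_2,\dots,n_{m+1}}\ \prod_{l=2}^{m+1}a_{n_l}\ \prod_{l=3}^{m+1}\min(n_{l-1},n_l)\ \sum_{q=2}^{m+1}n_q\ \le\ m\Delta^m .\tag{S10}$$

Indeed, in the term containing $n_q$, we bound the minimum by $n_{l-1}$ for $l\le q$ and by $n_l$ for $l>q$.

*Positivity.* By these estimates, the expected number of chains of order $m+1\ge2$ from $x$ is at most $Nm(C\Delta)^m$. For small $\Delta$, the series

$$U_{ij}=\sum_{t\ge0}E\,\mu\big((i,0),(j,t)\big)$$

therefore converges absolutely. Take $\Psi$ to be the indicator of connection, so that the right side of Eq. (S9) is $\delta_{xy}$. The two factors on the left depend on disjoint time intervals and are independent. Taking expectations and summing over time gives $UG=I$.

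The same argument applies to the couplings $\alpha W$ with $0\le\alpha\le1$, because $\Delta$ is increasing in $W$. Along this path $G$ is symmetric, continuous and invertible, and it equals $I$ at $\alpha=0$. So $G$ is positive definite.

*Response.* If $z$ is connected to $y$, call a bond pivotal when all open paths from $z$ to $y$ use it. Let $\Psi(z,y)$ be the sum of $p'_b/p_b$ over the pivotal bonds, and let it be zero if there is no connection. Russo's formula [9] states that $E\Psi(z,y)$ is the derivative of the connection probability. The expectation of the left side of Eq. (S9), summed over $y$, is therefore $(G^{-1}\bar S')_i$.

The difference in Eq. (S9) is a sum of terms $\pm p_b'/p_b$ of two kinds:

(a) $b$ lies on $u_n$ and is pivotal from $x_{n-1}$ to $y$.

(b) $b$ lies on $w$ and is pivotal from $x_n$ to $y$, but not from $x_{n-1}$ to $y$.

In case (a) with $n\ge2$, the backbone $u_1\cdots u_nw$ has $n-1$ bypasses, and $b$ precedes the end of the last one.

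In case (b), some open path from $x_{n-1}$ to $y$ avoids $b$. Its excursion around $b$ leaves the backbone before $x_n$, since otherwise $b$ would not be pivotal from $x_n$. This excursion is an additional bypass that ends after $b$, giving $n$ bypasses in total.

In case (a) with $n=1$, the bond $b$ starts at $x$ and is pivotal. Replace this condition by the weaker one that $b$ is open and its end is connected to $y$. After summing over $y$, the expectation becomes $\chi\sum_jp'_{ij}$. In each term added by this replacement, $b$ is avoided by one bypass from $x$.

All contributions other than $\chi(p'\mathbf 1)_i$ thus contain $m\ge1$ bypasses and a marked bond before $t_{m+1}$. For given $x_1,\dots,x_{m+1}$, $b$ and $y$, there is at most one term of each of the three types. The sum over $y$ contributes at most $\chi$. By Eq. (S10), the absolute value of the error is at most

$$\chi\sum_{r\ge0}\alpha_r\,(\tau_r|p'|\mathbf 1)_i,\qquad\text{where }\alpha_r\ge0,\quad\sum_r\alpha_r\le3\sum_{m\ge1}m(C\Delta)^m\le C\Delta .$$

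Each $\tau_r$ is symmetric with row sums at most $2$, so its $\ell^2$ operator norm is at most $2$. This proves Eq. (S8). ∎

### IV. Growth into the stationary state

We now prove Theorem 1. Since $\gamma\ge1/k$, we may assume that $k$ is large. For a column of $n\ge k$ neurons we will use the identity

$$\tfrac12\sum_{i\ne j}(v_i+v_j)^2=(n-2)\sum_iv_i^2+\Big(\sum_iv_i\Big)^2.\tag{S11}$$

*Arbor densities.* Consider a stationary state with $\Delta\le1/10$. By Eq. (9) and $p\le W\le2p$, the row sums of $W$ lie in $[\sigma,4\sigma]$. In terms of $x_i=e^{R_i}\sqrt{k/\sigma}$, this reads

$$k\le x_i\sum_jA_{ij}x_j\le4k.\tag{S12}$$

Let $X=\max_ix_i$. In a column whose $x_i$ have sum $\Sigma$ and maximum $x_*$, we have $x_*(\Sigma-x_*)\le4\Lambda k$ and $\Sigma-x_*\le\Lambda kx_*$. Hence $\Sigma\le2\Lambda k+X$. Each neuron is coupled to boundedly many columns, so the lower bound in Eq. (S12) gives $x_i\ge c/(1+X/k)$ for all $i$. The upper bound at the maximizing neuron then gives $X\le C(1+X/k)$. For large $k$ we conclude that

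$$c\,\sigma A_{ij}/k\le W_{ij}\le C\sigma A_{ij}/k.\tag{S13}$$

*Nash inequality.* If also $\chi\ge3/2$, then $(W^2)_{ij}\ge c/k$ for neurons in equal or adjacent columns. Divide the cube into boxes with sides between $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$. By the Poincaré inequality in each box, the squared deviations of $v$ from its box averages sum to at most $Cn\sum_{i,j}(W^2)_{ij}(v_i-v_j)^2$. The box averages contribute at most $Ck^{-1}n^{-d/2}\|v\|_1^2$ to $\|v\|_2^2$. If the cube is too small for this division, or if $d=\infty$, the Poincaré inequality on the whole graph bounds ${\rm Var}(v)$ directly. So Lemma 2 applies, with dimension $\min(d,5)$ and a larger constant in place of $\Lambda$.

*Stability.* A perturbation $v$ of $R$ gives $p'_{ij}=W_{ij}e^{-W_{ij}}(v_i+v_j)$. Equations (S11) and (S13) imply

$$\langle v,p'\mathbf 1\rangle\ge c\sigma\|v\|_2^2,\qquad\big\||p'|\mathbf 1\big\|_2\le8\sigma\|v\|_2 .$$

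By Lemma 4, for small $\Delta$ the linearization of Eq. (4) has the form

$$\dot v=-KGJv,\qquad\langle v,Jv\rangle\ge(c-C\Delta)\,\sigma\|v\|_2^2 .$$

The positive definite form $\langle v,G^{-1}v\rangle$ is then a strict Lyapunov function. Hence the Jacobian is invertible and the state is locally exponentially stable.

*Early development.* Let $\zeta=\chi-1$ be small, and write $W_{ij}=\zeta A_{ij}e^{\rho_i+\rho_j}$. In this step, constants may depend on the network. The means $\bar S_i$ are analytic in $W$, and $\bar S_i=1+\sum_jW_{ij}+O(\|W\|^2)$. After rescaling time, Eq. (4) becomes

$$\dot\rho=-\nabla\Phi(\rho)+O(\zeta),\qquad\Phi(\rho)=\tfrac12\sum_{i,j}A_{ij}e^{\rho_i+\rho_j}-\sum_i\rho_i .$$

The vector field extends analytically to $\zeta=0$. The error and its first derivatives are $O(\zeta)$ uniformly on the region where all $W_{ij}\le2\zeta$.

By Eq. (S11), $\Phi$ has a positive definite Hessian. It also tends to infinity with $\|\rho\|$, since a column of $n$ neurons contributes at least $\sum_{i<j}[e^{\rho_i+\rho_j}/\Lambda-(\rho_i+\rho_j)/(n-1)]$. So $\Phi$ has a unique minimizer. The implicit function theorem gives a smooth curve of stationary states for small $\zeta$.

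These states attract every solution. Indeed, if $W_{ij}\ge2\zeta$, then $\bar S_i,\bar S_j\ge2-e^{-2\zeta}>\chi$, so $R_i+R_j$ decreases at a rate bounded away from zero. Every solution therefore enters the region $\max W_{ij}\le2\zeta$ and stays there. By convexity, $\|\nabla\Phi\|$ is bounded below outside any neighborhood of the minimizer. For small $\zeta$, the solution thus enters a small convex sublevel set of $\Phi$ and remains in it. On that set the flow is a contraction.

*Continuation.* Along the curve, $a_t\le\zeta^t$, so $B\to0$ as $\chi\to1$. Choose $\gamma_0$ so small that $2C_0\gamma_0\le c_0$, and that $B\le2C_0$ makes $\Delta$ small enough for Lemma 3 and for all the preceding steps. As long as $\chi\le\chi_*$, Lemma 2 then improves $B\le2C_0$ to $B\le C_0$. By continuity, $B\le C_0$ wherever the curve is defined.

At any upper endpoint in $(1,\chi_*]$, Eq. (S12) and the resulting bounds $c\le x_i\le C$ provide a limit point of the curve. This point is stationary and has $B\le C_0$, so its Jacobian is invertible. The implicit function theorem extends the curve through it. The curve therefore reaches $\chi_*$, which proves (i). Part (iii) follows from Lemma 3.

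For (ii), begin with a value of $\chi$ so close to $1$ that $R(\chi)$ attracts every solution. On the compact remainder of the curve, exponential stability provides basins of attraction that contain balls of a common radius. Choose the steps so that consecutive stationary states lie within half this radius. After a sufficiently long wait at each step, the solution lies in the basin of the next state. It therefore converges to $R(\chi_*)$. ∎
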